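\documentclass[10pt,english]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{thrm}{Theorem}
\newtheorem{lemm}{Lemma}
\theoremstyle{definition}
\newtheorem{deffn}{Definition}
\newtheorem{assump}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bP}{\mathbf{P}}

\onecolumn

\begin{document}
\title{Identification of Dynamics from a Few Optimal Policies in Continuous-Time Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many tasks an agent must solve before its optimal policies alone, without state trajectories or value functions, reveal the dynamics. For continuous-time linear systems with $p$ states and $q$ inputs, let $r=\lceil p/q\rceil$. We prove that $\max\{3,r+1\}$ random quadratic tasks are necessary and sufficient to leave finitely many candidates for a generic system, and that $r+2$ tasks leave exactly one, up to the unit of time. The second count is exact for fully actuated systems and for single-input systems with $p\ge3$. For multi-input systems, we give a linear-algebraic reconstruction from $O(p/q)$ tasks that tolerates sub-optimal policies. Finally, $p+r+2$ random tasks determine every analytic control-affine system with a generic linearization, although such a system has infinitely many parameters.
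\end{abstract}

\section{Introduction}
Policies are often easier to observe than the models behind them. A trained controller can be queried at any state, and a human operator can be watched, while the dynamics that either of them takes for granted stay hidden. One can assign several known cost functions, called tasks, and ask whether the resulting policies give the dynamics back. Our subject is the number of tasks this takes.

The recovery of a \emph{cost} from optimal behavior has a long literature~\cite{kalman,cao,jin}. When the dynamics are unknown too, they are estimated with the help of state trajectories~\cite{herman,yu} or value functions~\cite{adamczyk}. Much less is known about \emph{policies alone}. Methods for inferring internal models~\cite{golub,reddy} must deal with the fact that many models explain the same behavior. In~\cite{reddy} this is eased by using several tasks, with no bound on their number. Richens et al.~\cite{richens} prove that an agent competent on a large family of multi-step goals in a finite Markov process encodes the transition probabilities, and they leave open which simple sets of tasks already force a world model. For continuous systems, the best count we know of comes from Sontag's general theorem~\cite{sontag}: with $d$ parameters, $2d+1$ generic experiments separate all pairs that can be separated. For linear systems, that is of order $p^2$ tasks. It does not say which pairs can be separated, and it does not apply to nonparametric models.

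A single task is far from enough. The systems that share an optimal gain have been studied in adaptive control~\cite{polderman,ftm}, and in continuous time they form a manifold of dimension $p^2$~\cite[Lemma 5]{source}. The regret analysis in~\cite{source} combines this dimension with a codimension count, to argue that a few randomly perturbed \emph{models} produce gains in general position. We borrow that idea and reverse it: we randomize the \emph{tasks} and intersect their optimality manifolds. Counting suggests that $1+p/q$ tasks should do. However, these manifolds are not in general position, and they can also meet at isolated points other than the true system.

This work answers the question for continuous-time control with quadratic input costs. For generic linear systems, we find the exact number of tasks at which the ambiguity becomes finite, and show that at most one more removes it. We present Algorithm~\ref{algo}, which turns $\epsilon$-optimal policies into a model with error $O(\sqrt\epsilon)$. We then show that $p$ additional tasks suffice for nonlinear analytic dynamics.

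The proofs start from a bilinear form of the Bellman equation. As in the rigidity theory of frameworks~\cite{asimow}, a generic statement is then reduced to one rank computation. We carry it out at value functions of low rank, where the zero dynamics of the system eliminate most of the unknowns. The same device handles every Taylor coefficient of a nonlinear system.

Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:algo} derives Algorithm~\ref{algo}, and Section~\ref{sec:analysis} states the guarantees. All proofs are in the appendices.

\section{Problem Formulation: Learning a Model from Policies}\label{sec:problem}
Let $p\ge2$ and $1\le q\le p$. The state $x_t\in\R^p$ and the input $u_t\in\R^q$ obey
\begin{equation*}
\mathrm{d}x_t=(A_\star x_t+B_\star u_t)\,\mathrm{d}t+\Gamma\,\mathrm{d}\mathbb{W}_t,
\end{equation*}
where $\mathbb{W}$ is a standard Brownian motion and $\Gamma$ is invertible. We call $F=[A,B]$ a \emph{plant}, and the true plant $F_\star=[A_\star,B_\star]$ is unknown. A \emph{task} is a pair of positive definite matrices $(Q,R)$, and it asks for minimizing the long-run average of $x_t^\top Qx_t+u_t^\top Ru_t$. For a stabilizable plant, the optimal policy is $u_t=Kx_t$, where
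\begin{equation}\label{eq:are}
K=-R^{-1}B^\top P,\qquad A^\top P+PA-PBR^{-1}B^\top P+Q=0,
\end{equation}
and $P$ is the unique positive definite solution. The matrices $P,K$ depend analytically on the plant and the task, and they do not depend on $\Gamma$.

We know $m$ tasks $(Q_k,R_k)$ and their optimal gains $K_1,\dots,K_m$ for $F_\star$, and nothing else. Replacing $F$ with $cF$ for $c>0$ changes only the unit of time and leaves every gain intact. So, this factor cannot be recovered.

\begin{deffn}
Two plants are \emph{equivalent} if one is a positive multiple of the other. A stabilizable plant is \emph{consistent} if its optimal gains for the $m$ tasks are $K_1,\dots,K_m$. The tasks \emph{identify} $F_\star$ if every consistent plant is equivalent to $F_\star$.
\end{deffn}

The following assumption concerns only the true plant. Its competitors are arbitrary stabilizable plants.
\begin{assump}\label{as:plant}
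For all $j\ge1$, the matrix $[B_\star,A_\star B_\star,\dots,A_\star^{j-1}B_\star]$ has rank $\min\{jq,p\}$.
\end{assump}
This holds outside a proper algebraic set of plants. For $q=1$, it is just controllability. The tasks are drawn without any knowledge of the plant.
\begin{assump}\label{as:task}
The matrices $R_1,\dots,R_m$ are fixed, and $(Q_1,\dots,Q_m)$ has a Lebesgue density.
\end{assump}
For example, take $R_k=I$ and $Q_k=\Phi_k\Phi_k^\top$, with independent $p\times p$ standard Gaussian matrices $\Phi_k$.

\section{Randomized Tasks: Algorithm and Intuition}\label{sec:algo}
First, we express what one gain says about the plant. Write $y=[x^\top,u^\top]^\top$, and for symmetric $P$ define the quadratic form
\[
S(F,P)(y)=x^\top PFy .
\]
By comparing coefficients, \eqref{eq:are} is the same as
\begin{equation}\label{eq:bellman}
2S(F,P)(y)=(u-Kx)^\top R(u-Kx)-x^\top Qx-u^\top Ru\qquad\text{for all }y.
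\end{equation}
If \eqref{eq:bellman} holds with $P\succ0$, then taking $u=Kx$ shows that $A+BK$ is stable. The right-hand side is known to the observer. Thus, with $P_k$ the true Riccati solutions, a plant $F'$ is consistent if and only if there are $P_k'\succ0$ such that
\begin{equation}\label{eq:fiber}
S(F',P_k')=S(F_\star,P_k),\qquad k=1,\dots,m.
\end{equation}
By \eqref{eq:are}, $Q_k$ is a polynomial function of $P_k$, and polynomial maps between spaces of equal dimension preserve null sets. Hence, under Assumption~\ref{as:task}, \emph{the tuple $\bP=(P_1,\dots,P_m)$ almost surely avoids any given null set}. This is the only role of the randomization.

Next, we eliminate the unknown $P_k$. The matrices
\[
M_k=-R_kK_k=B_\star^\top P_k,\qquad N_k=K_k^\top R_kK_k-Q_k=A_\star^\top P_k+P_kA_\star
\]
are observed. The power series $Z(\tau)=\sum_{n\ge0}A_\star^nB_\star\tau^{n+1}$ satisfies $A_\star Z+B_\star=Z/\tau$. This gives a form of Kalman's return difference identity~\cite{kalman}:
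\begin{equation}\label{eq:kalman}
M_kZ(\tau)+Z(-\tau)^\top M_k^\top+Z(-\tau)^\top N_kZ(\tau)=0 .
\end{equation}
For a series $\sum_n X_n\tau^{n+1}$, this identity reads
\begin{equation}\label{eq:rec}
M_kX_n-(-1)^n(M_kX_n)^\top=\sum_{i=0}^{n-1}(-1)^iX_i^\top N_kX_{n-1-i},\qquad k=1,\dots,m.
\end{equation}
Once $X_0,\dots,X_{n-1}$ are known, \eqref{eq:rec} is linear in $X_n$.

One difficulty remains. Identity \eqref{eq:kalman} survives the substitution of any odd series for $\tau$, so the recursion can find $Z$ only up to such a substitution. Algorithm~\ref{algo} fixes one by an orthogonality condition and undoes it in the last step. All linear systems are solved by least squares.

\begin{algorithm}[H]
\caption{Reconstruction of the Plant from Optimal Gains}\label{algo}
\begin{algorithmic}[1]
\State Draw $m$ tasks, query the gains $K_k$, and form $M_k,N_k$
\State Let $X_0$ minimize $\sum_k\|M_kX-(M_kX)^\top\|_F^2$ over $\|X\|_F=1$, with $\tr(M_1X_0)>0$
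\For{$n=1,\dots,p+1$}
\State Solve \eqref{eq:rec} for $X_n$, adding the equation $\tr(X_0^\top X_n)=0$ if $n$ is even
\EndFor
\State Solve for the matrix $\widehat A$ and the scalars $\sigma_j$:
\begin{equation}\label{eq:last}
\widehat AX_n=X_{n+1}+\sum_{1\le j\le (n+1)/2}\sigma_jX_{n+1-2j},\qquad n=0,\dots,p
\end{equation}
\State Return $[\widehat A,X_0]$
\end{algorithmic}
\end{algorithm}

\section{Identifiability Analysis: Number of Tasks}\label{sec:analysis}
We begin with what the gains determine, regardless of computation. Recall that $r=\lceil p/q\rceil$.

\begin{thrm}\label{thm:linear}
Let $m_\star=\max\{3,r+1\}$.
\begin{enumerate}
\item[(a)] If $m<m_\star$, then for every choice of tasks and almost every $F_\star$, there is a continuum of inequivalent consistent plants.
\item[(b)] Under Assumptions~\ref{as:plant} and~\ref{as:task}, if $m\ge m_\star$, then almost surely there are finitely many consistent plants up to equivalence.
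\item[(c)] Under the same assumptions, the tasks almost surely identify $F_\star$ if $m\ge r+2$. They also do so if $q\ge2$ and $m\ge1+\lceil p/(q-1)\rceil$.
\item[(d)] Let $q=1$, $p\ge3$ and $m=p+1$. For every controllable $F_\star$ and all $R_1,\dots,R_m$, there is a nonempty open set of $(Q_1,\dots,Q_m)$ that do not identify $F_\star$.
\end{enumerate}
\end{thrm}

So, almost sure identification takes either $r+1$ or $r+2$ tasks, and both values occur. The number is $r+1$ whenever $q\ge2$ and $\lceil p/(q-1)\rceil=r$. It is $r+2$ if $q=p$, or if $q=1$ and $p\ge3$. The next result covers plants outside Assumption~\ref{as:plant}, as well as imperfect agents.

\begin{thrm}\label{thm:algo}
Let $F_\star$ be controllable with $\operatorname{rank}B_\star=q\ge2$, and let Assumption~\ref{as:task} hold with $m\ge1+2\lceil(p-1)/(q-1)\rceil$. Then, almost surely:
\begin{enumerate}
\item[(a)] Algorithm~\ref{algo} returns $F_\star/\|B_\star\|_F$.
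\item[(b)] If the algorithm is given stabilizing gains whose average costs are within $\epsilon$ of optimal, then its error is $O(\sqrt\epsilon)$ as $\epsilon\to0$. For every further task, the optimal gain of the returned plant is $O(\epsilon)$-optimal for $F_\star$.
\end{enumerate}
The constants depend on $F_\star$, $\Gamma$, and the tasks.
\end{thrm}

Now, consider a nonlinear plant $\dot x=\cF(x,u)=f(x)+g(x)u$. Here $f,g$ are real analytic near the origin, $f(0)=0$, and the linearization $[Df(0),g(0)]$ is stabilizable. A task is to minimize $\int_0^\infty(\ell(x)+u^\top Ru)\,\mathrm{d}t$ near the origin, where $\ell(x)=x^\top Qx+\gamma(x)$ and $\gamma$ is a cubic form. By~\cite{lukes}, there is a unique analytic germ $V(x)=x^\top Px+O(\|x\|^3)$ with $P\succ0$ such that
\begin{equation}\label{eq:hjb}
\nabla V(x)^\top\cF(x,u)=(u-\kappa(x))^\top R(u-\kappa(x))-\ell(x)-u^\top Ru,
\end{equation}
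where $\kappa=-\frac12R^{-1}g^\top\nabla V$ is the locally optimal stabilizing policy. The Taylor coefficients of $V$ follow from \eqref{eq:are} by solving nonsingular linear systems, one degree at a time. We observe the germs $\kappa_1,\dots,\kappa_m$ of the true plant $\cF_\star$, and define equivalence, consistency, and identification as before.

\begin{thrm}\label{thm:nonlinear}
\begin{enumerate}
\item[(a)] Let the linearization of $\cF_\star$ satisfy Assumption~\ref{as:plant}, let the $R_k$ be fixed, and let $(Q_k,\gamma_k)_{k\le m}$ have a density. If $m\ge p+r+2$, then the tasks almost surely identify $\cF_\star$. Moreover, for every $n$, the Taylor polynomials of degree $n+1$ of the policies determine that of degree $n$ of $\cF_\star$, up to the unit of time.
\item[(b)] If $m<p$, no choice of tasks identifies any plant.
\item[(c)] Let $m<p+r$, and fix any tasks and any $d\ge0$. For large $n$, almost every polynomial plant of degree at most $n$ shares the Taylor polynomials of degree $n+d$ of its policies with a continuum of inequivalent such plants.
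\end{enumerate}
\end{thrm}

The cubic terms cannot be dropped. For any analytic $\phi$ with $\phi(0)=0$, the plant
\[
\Big((1+\phi(x))I+\tfrac12x\nabla\phi(x)^\top\Big)^{-1}(Ax+Bu)
\]
has the same optimal policy as $Ax+Bu$ for \emph{every} quadratic task. Indeed, it satisfies \eqref{eq:hjb} with $V=(1+\phi)x^\top Px$ and $\kappa(x)=Kx$.

\section{Concluding Remarks and Future Work}
An agent that is optimal on about $p/q$ random tasks carries a complete model of a generic linear plant in its policies. With $p$ more tasks, the same holds for analytic nonlinear plants. Predicting the optimal gain of a new task is no easier than finding the model: by Lemma~\ref{lem:span}, a plant inequivalent to the true one has a different gain for almost every task.

Some gaps remain. Outside the cases listed after Theorem~\ref{thm:linear}, we have not decided whether the finite ambiguity at $r+1$ tasks is already trivial. In the nonlinear case, our count is within two of the best possible for reconstruction from Taylor polynomials, but the unconditional lower bound is only $p$. Efficient reconstruction from $r+2$ tasks, explicit constants in Theorem~\ref{thm:algo}, and discrete-time or partially observed plants are also left for future work.

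\appendices
\section*{Outline of the Appendices}
The first three appendices prove the theorems, and the last one contains the lemmas they use. The following notation is common to all of them.

Given a plant $F$, write $E=[I_p,0]$ and $\dot x=Fy$. For a polynomial $W(x)$, let $\cL W=\nabla W^\top\dot x$, which is a polynomial in $y$. If $F$ is stabilizable and $\cL W=0$, then $W$ is constant along the trajectories of a stabilizing feedback, so $W\equiv W(0)$. Since $2S(F,P)=\cL(x^\top Px)$, the map $P\mapsto S(F,P)$ is then injective. For any $F$, denote the image of this map by $\cS_F$.

For symmetric matrices $P_k$, put $\Psi(F,\bP)=(S(F,P_k))_{k\le m}$. The kernel of its differential consists of the solutions of
\begin{equation}\label{eq:lin}
S(\delta F,P_k)+S(F,\delta P_k)=0,\qquad k=1,\dots,m.
\end{equation}
It always contains $(F,-\bP)$. We call $(F,\bP)$ \emph{rigid} if $F\ne0$ and the kernel is one-dimensional.

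Finally, a matrix $C\in\R^{t\times p}$ is \emph{$j$-nonresonant} for $F$ if $CB$ has rank $t$ and there is $L$ with the following two properties: $C(A+BL)=0$, and no sum of $j$ eigenvalues of $A+BL$ on $\ker C$ is zero, repetitions being allowed. It is \emph{nonresonant} if this holds for all $j\ge1$.

\section{Proof of Theorem~\ref{thm:linear}}
\subsection*{Part (a)}
Suppose that $m\le r$, so $mq\le p+q-1$. The map $F\mapsto(K_1,\dots,K_m)$ is analytic, so its rank is locally constant outside a null set. There, its fibers are locally manifolds of dimension at least $p(p+q)-mpq\ge p\ge2$. Equivalence classes have dimension one, and the claim follows.

The only other case is $m=2$. Write $P_k=U^\top\Lambda_kU$ for $k=1,2$, with $U$ invertible and $\Lambda_k$ diagonal. For a positive diagonal $\Theta$, let $T=U^{-1}\Theta U$. Then $P_kT^{-1}$ is symmetric positive definite, and $S(TF_\star,P_kT^{-1})=S(F_\star,P_k)$. A stabilizable plant has full row rank, so this is a $p$-dimensional family of consistent plants.

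\subsection*{Parts (b) and (c)}
For a positive definite tuple $\bP$, let $\mathcal{C}(F,\bP)$ be the set of $(F',\bP')$ with $\bP'$ positive definite and $\Psi(F',\bP')=\Psi(F,\bP)$, modulo the scaling $(cF',\bP'/c)$. By Section~\ref{sec:algo}, we must show that $\mathcal{C}(F_\star,\bP)$ is finite, or a singleton, for almost every $\bP$. Additional tasks only remove candidates, so we take the smallest stated $m$. All exceptional sets below are semialgebraic, and so Fubini's theorem applies to them.

\emph{Step 1: it suffices to treat almost every $(F,\bP)$.} Consider a change of variables $x=U\tilde x$, $u=L\tilde x+U'\tilde u$, with $U,U'$ invertible, and write it as $y=J\tilde y$. Then
\[
S(U^{-1}FJ,\,U^\top PU)(\tilde y)=S(F,P)(J\tilde y).
\]
Thus, the desired property passes from $F$ to $U^{-1}FJ$. By Brunovsk\'y's theorem~\cite{brunovsky}, two controllable plants are related in this way whenever their matrices $[B,\dots,A^{j-1}B]$ have equal ranks for all $j$. So, the plants satisfying Assumption~\ref{as:plant} form one orbit, which has full measure. If the property holds for almost every plant, it holds on that whole orbit.

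\emph{Step 2: finiteness for $q<p$ and $m=r+1$.} Let $\mathcal{M}$ be the manifold of pairs $(F,\bP)$ with $\|F\|_F=1$, and let $\mathcal{N}\subset\mathcal{M}$ be the set of pairs that are not rigid. Rigidity is a maximal rank condition and is invariant under scaling. So, Lemma~\ref{lem:rigid} gives $\dim\mathcal{N}<\dim\mathcal{M}$. On $\mathcal{M}\setminus\mathcal{N}$, the map $\Psi$ is an immersion. Its fibers there are discrete and semialgebraic, hence finite.

A semialgebraic map does not increase dimension, and it preserves dimension if its fibers are finite~\cite{bcr}. Therefore $\Psi(\mathcal{N})$ has dimension less than $\dim\mathcal{M}$, and so does its preimage in $\mathcal{M}$. For a pair outside this preimage, the entire fiber in $\mathcal{M}$ avoids $\mathcal{N}$ and is finite.

\emph{Step 3: one more task.} Let $q<p$ and $m=r+2$. Fix $F$ satisfying Assumption~\ref{as:plant}, and $P_1,\dots,P_{r+1}$ that leave finitely many candidates. If a candidate $F'$ is not a multiple of $F$, then $\{P:S(F,P)\in\cS_{F'}\}$ is a proper subspace, by Lemma~\ref{lem:span}. Almost every $P_{r+2}$ avoids these finitely many subspaces. Then $F'=cF$, and injectivity gives $\bP'=\bP/c$, so $c>0$.

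\emph{Step 4: one more input.} Let $q\ge2$ and $m=1+\lceil p/(q-1)\rceil\ge3$. Write $F=[\bar F,b]$, where $b$ is the last column of $B$. By Step 2 with $q-1$ inputs, $\mathcal{C}(\bar F,\bP)$ is finite for almost every $(\bar F,\bP)$. An element $([\bar F',b'],\bP')$ of $\mathcal{C}(F,\bP)$ restricts to an element of $\mathcal{C}(\bar F,\bP)$, and it satisfies $b'=(P_k')^{-1}P_kb$ for all $k$. For almost every $b$, this forces the matrices $(P_k')^{-1}P_k$ to equal a common $T$.

Now, all $P_kT^{-1}=P_k'$ are symmetric. Lemma~\ref{lem:sym}, with the identity matrix in place of $B$, gives $T=cI$. Hence $S(F'-cF,P_k)=0$. That is, $B'=cB$, and all $P_k(A'-cA)$ are skew-symmetric. The same lemma gives $A'=cA$.

For $q=p$, Step 4 uses $m=3=m_\star=r+2$. This covers the remaining case of (b) and (c).

\subsection*{Part (d)}
Write $F=F_\star=[A,b]$. Choose coordinates in which the Riccati solution of some task with $R=\max_kR_k$ is $I$. By \eqref{eq:are}, every tuple $\bP$ near $(I,\dots,I)$ then comes from positive definite $Q_1,\dots,Q_m$.

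\emph{A second plant.} By controllability, there is $h$ with $h^\top\operatorname{adj}(sI-A)b=(s+1)^{p-3}$. Then
\[
h^\top b=h^\top Ab=0,\qquad h^\top A^2b=1,\qquad \tr A-h^\top A^3b=3-p.
\]
Given an orthonormal basis $a_1,\dots,a_p$ with all $h^\top a_i\ne0$, let
\[
\Delta=\sum_i\frac{h^\top A^2a_i}{h^\top a_i}\,a_ia_i^\top,\qquad
\beta=h^\top A\Delta b=\sum_i\frac{(h^\top A^2a_i)(h^\top Aa_i)(b^\top a_i)}{h^\top a_i}.
\]
Note that $h^\top\Delta=h^\top A^2$. None of $h^\top A^2$, $h^\top A$, $b^\top$ is a multiple of $h^\top$. So, $\beta$ is unbounded as $a_1$ approaches a generic unit vector orthogonal to $h$, while the other denominators stay away from zero. Thus $\beta\ne0$ on an open set of bases. By Lemma~\ref{lem:zero}, we can choose one of them such that every $a_i^\top$ is nonresonant for $F$. Put $a_{p+1}=h$, $T=I+\epsilon\Delta$, and $F'=TF$. The matrix $T$ is not scalar.

\emph{Rigidity.} For small $\epsilon>0$, all $a_k^\top$ are $2$-nonresonant for $F'$. For $k\le p$, this follows by continuity. For $h$, we have $h^\top Tb=\epsilon$, and the relevant eigenvalues are the $p-1$ roots of $h^\top\operatorname{adj}(sI-TA)Tb$. As $\epsilon\to0$, exactly $p-3$ of them tend to $-1$, and two tend to infinity. The sum of all roots is
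\[
\tr(TA)-\frac{h^\top TATb}{\epsilon}\ \longrightarrow\ \tr A-h^\top A^3b-\beta=3-p-\beta .
\]
So, the sum of the two large roots tends to $-\beta\neq0$, and no two roots sum to zero.

By Lemma~\ref{lem:reduce}, a solution of \eqref{eq:lin} at $(F',(a_ka_k^\top)_k)$ has $a_k^\top\delta F=g_ka_k^\top F'$ and $\delta P_k=-g_ka_ka_k^\top$. The rows of $F'$ are independent, and $h$ has nonzero coefficients on all of $a_1,\dots,a_p$. Hence the $g_k$ are equal, and the pair is rigid. Since $I=\sum_{k\le p}a_ka_k^\top$, the matrices $P_k'=I+\epsilon a_ka_k^\top$ are obtained from the $a_ka_k^\top$ by an invertible linear recombination. So, $(F',\bP')$ is rigid too.

\emph{Equal data.} For $k\le p$, the form $S(F',a_ka_k^\top)$ is a multiple of $S(F,a_ka_k^\top)$. Further, with $w_i=h^\top A^ix$, we have $\cL w_0=w_1$ and $\cL w_1=w_2$, so
\[
S(F',hh^\top)=w_0(w_1+\epsilon\cL w_2)=\cL\left(\tfrac12w_0^2+\epsilon w_0w_2-\tfrac{\epsilon}{2}w_1^2\right)\in\cS_F .
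\]
Together with $S(F',I)=S(F,T)$, this gives $\Psi(F',\bP')=\Psi(F,\bP)$ for some $P_k=I+O(\epsilon)$.

\emph{Openness.} Let $\mathcal{H}$ be the space of quadratic forms on $\R^{p+1}$ that vanish on the two distinct lines $\ker E$ and $\ker F$. Its dimension is $p(p+1)/2+p-1$. The map $(\widetilde T,\widetilde\bP)\mapsto\Psi(\widetilde TF,\widetilde\bP)$ takes values in $\mathcal{H}^{p+1}$, and the dimension of its domain exceeds that of $\mathcal{H}^{p+1}$ by $p^2-(p+1)(p-1)=1$. By rigidity, it is a submersion at $(T,\bP')$. So, the data of $F$ at every tuple near $\bP$ are also produced by a positive definite tuple and a plant $\widetilde TF$ with $\widetilde T$ not scalar. As $\bP$ depends continuously on the tasks, the proof is complete.

\section{Proof of Theorem~\ref{thm:algo}}
Almost surely, $\bP$ satisfies the conclusion of Lemma~\ref{lem:sym}. Rescale time so that $\|B_\star\|_F=1$, and drop the stars. The lemma gives $X_0=B$. It also shows that each linear system in the loop has at most one solution.

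Let $\varphi(\tau)=\tau+\varphi_3\tau^3+\varphi_5\tau^5+\cdots$ be an odd formal series. Then $Z\circ\varphi$ satisfies \eqref{eq:kalman}. For even $n\ge2$, its coefficient of $\tau^{n+1}$ is $\varphi_{n+1}B$ plus terms that involve only earlier coefficients of $\varphi$. So, we can choose $\varphi$ to make all these coefficients orthogonal to $B$. By induction, $X_n$ is the coefficient of $\tau^{n+1}$ in $Z\circ\varphi$. The identity $A(Z\circ\varphi)+B=(Z\circ\varphi)/\varphi$ now shows that \eqref{eq:last} is solved by $\widehat A=A$ and the coefficients of $\tau/\varphi(\tau)=1+\sum_j\sigma_j\tau^{2j}$.

To prove uniqueness, subtract two solutions. This gives a matrix $\Delta$ and a polynomial $\delta$ of degree at most $p$, with $\delta(0)=0$, such that $\Delta(Z\circ\varphi)=\delta\cdot(Z\circ\varphi)$ modulo $\tau^{p+2}$. Compose with $\varphi^{-1}$, and let $d_j$ be the coefficients of $\delta\circ\varphi^{-1}$. We obtain
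\begin{equation}\label{eq:diff}
\Delta A^nB=\sum_{j=1}^nd_jA^{n-j}B,\qquad n=0,\dots,p.
\end{equation}
Suppose that some $d_j$ with $j\le p$ is nonzero, and take the least such $j$. Let $b$ be a column of $B$, and let $e\le p$ be the least index for which $A^eb$ is a combination of $b,\dots,A^{e-1}b$. There are two cases.
\begin{enumerate}
\item If $j\le e$, apply $\Delta$ to this relation. By \eqref{eq:diff}, the result is a relation with leading term $d_jA^{e-j}b$, contradicting the choice of $e$.
\item If $j>e$, then \eqref{eq:diff} gives $\Delta A^nb=0$ for $n<e$, and hence for all $n$. Taking $n=j$ yields $d_jb=0$, again a contradiction.
\end{enumerate}
So $\delta=0$, and then $\Delta=0$ by controllability. This proves (a).

We have shown that, at the exact gains, $X_0$ is an eigenvector for a simple smallest eigenvalue, and every least-squares problem has an injective coefficient matrix. Thus, the output is a smooth function of the gains near the exact ones.

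For a stabilizing gain $\widetilde K$, let $D=A+B\widetilde K$, and let $\Sigma$ solve $D\Sigma+\Sigma D^\top+\Gamma\Gamma^\top=0$. By \eqref{eq:bellman}, the excess average cost is
\begin{equation}\label{eq:excess}
\tr\big((\widetilde K-K)^\top R(\widetilde K-K)\Sigma\big).
\end{equation}
Testing the Lyapunov equation on an eigenvector of $\Sigma$ gives $\lambda_{\min}(\Sigma)\ge\lambda_{\min}(\Gamma\Gamma^\top)/(2\|D\|)$. So, an $\epsilon$-optimal gain satisfies $\|\widetilde K-K\|^2=O(\epsilon)(1+\|\widetilde K-K\|)$, whence $\|\widetilde K-K\|=O(\sqrt\epsilon)$. The returned plant, and its gain for any fixed new task, therefore have errors $O(\sqrt\epsilon)$. For small $\epsilon$, that gain stabilizes $F_\star$ with bounded $\Sigma$, and \eqref{eq:excess} proves (b).

\section{Proof of Theorem~\ref{thm:nonlinear}}
\subsection*{Part (a)}
Write $V_k=x^\top P_kx+v_k(x)+O(\|x\|^4)$, with $v_k$ cubic. By \eqref{eq:hjb}, $(Q_k,\gamma_k)$ is a polynomial function of $(P_k,v_k)$. So, the tuple $(P_k,v_k)_k$ almost surely avoids any given null set. In particular, it satisfies the conclusion of Lemma~\ref{lem:forms}, where $\cL$ refers to the linearization of $\cF_\star$.

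Let $\cF'$ be a consistent plant with value functions $V_k'$. By Theorem~\ref{thm:linear}(c), we can rescale $\cF'$ so that it has the same linearization as $\cF_\star$. With $W_k=V_k-V_k'$, equation \eqref{eq:hjb} gives
\begin{equation}\label{eq:compare}
\nabla V_k^\top(\cF'-\cF_\star)=\nabla W_k^\top\cF' .
\end{equation}
Suppose that $\cF'\neq\cF_\star$. Let $Y\ne0$ be the lowest homogeneous part of $\cF'-\cF_\star$ in the variables $(x,u)$, let $n\ge2$ be its degree, and let $Y^+$ be the part of degree $n+1$. Superscripts in parentheses will denote homogeneous parts.

The left side of \eqref{eq:compare} has no terms of degree at most $n$. Since $\cL$ is injective on forms of positive degree, neither does $W_k$. In degree $n+1$, we get $2x^\top P_kY=\cL W_k^{(n+1)}$. By Lemma~\ref{lem:forms} with $\psi=0$, we have $Y=Y_\phi$ for a form $\phi$ of degree $n-1$. Then \eqref{eq:Yphi} gives $W_k^{(n+1)}=\phi\,x^\top P_kx$.

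In degree $n+2$, equation \eqref{eq:compare} reads
\[
2x^\top P_kY^++\nabla v_k^\top Y_\phi=\cL W_k^{(n+2)}+x^\top P_k\big(2\phi I+x\nabla\phi^\top\big)\cF'^{(2)} .
\]
Euler's identity $\nabla v_k^\top x=3v_k$ gives $\nabla v_k^\top Y_\phi=\cL(\phi v_k)+\frac12v_k\cL\phi$. Hence
\[
x^\top P_k\widetilde Y+v_k\cL(\phi/2)\in\operatorname{Im}\cL\qquad\text{for all }k,
\]
where $\widetilde Y=2Y^+-(2\phi I+x\nabla\phi^\top)\cF'^{(2)}$ does not depend on $k$. Lemma~\ref{lem:forms}, in degree $n+1$, yields $\cL\phi=0$. So $\phi=0$ and $Y=0$, a contradiction. The two plants thus have the same Taylor series, and they coincide by analyticity.

To exclude a first difference in degree $n$, we used \eqref{eq:hjb} only through degree $n+2$. These terms involve the policies only through degree $n+1$, which proves the second claim.

\subsection*{Parts (b) and (c)}
If $m<p$, the equations $\nabla V_k^\top\xi=0$, $k\le m$, have a nonzero solution over the field of fractions of analytic germs. Clearing denominators makes $\xi$ analytic. The plant $\cF_\star+\|x\|^2\xi(x)$ has the same linearization as $\cF_\star$, and it satisfies \eqref{eq:hjb} with the same $V_k$ and $\kappa_k$. It is therefore consistent and not equivalent to $\cF_\star$.

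For (c), polynomial plants of degree at most $n$ have $(1+o(1))\,p(q+1)n^p/p!$ coefficients. The Taylor polynomials of degree $n+d$ of the policies have $(1+o(1))\,mqn^p/p!$ coefficients, which depend analytically on those of the plant. If $m<p+r$, then $mq<p(q+1)$, so the first number exceeds the second by at least two for large $n$. The constant rank argument of Theorem~\ref{thm:linear}(a) finishes the proof.

\section{Auxiliary Results}
Lemma~\ref{lem:zero} provides nonresonant outputs and their basic property. Lemma~\ref{lem:reduce} uses it to simplify \eqref{eq:lin} at value functions of low rank, and Lemma~\ref{lem:rigid} finds a rigid pair. Lemma~\ref{lem:span} shows that the space $\cS_F$ determines $F$. The last two lemmas are the rank conditions behind Theorems~\ref{thm:algo} and~\ref{thm:nonlinear}.

We repeatedly use the following fact. Suppose that a linear map depends polynomially on parameters, and that its kernel always has dimension at least $d$. If this dimension is $d$ for one value of the parameters, then it is $d$ on an open set of full measure.

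\begin{lemm}\label{lem:zero}
(i) If $F$ is stabilizable, $\operatorname{rank}B=q$, and $t\le q$, then almost every $C\in\R^{t\times p}$ is nonresonant.

(ii) Let $C$ be $j$-nonresonant for $F$, and let $W$ be a form of degree $j$. If $\cL W$ vanishes whenever $Cx=C\dot x=0$, then $W$ vanishes on $\ker C$.
\end{lemm}
\begin{proof}
(i) Choose $D=A+BK$ and $P\succ0$ with $D^\top P+PD\prec0$, and let $B_t$ consist of $t$ columns of $B$. If $CB_t$ is invertible, then $D_C=D-B_t(CB_t)^{-1}CD$ has the form $A+BL$, and $CD_C=0$. The product of all sums of $j$ eigenvalues of $D_C$ on $\ker C$ is a rational function of $C$. For $C=B_t^\top P$ and nonzero $x\in\ker C$, we have $x^\top PD_Cx=x^\top PDx<0$. So, at this $C$, all these eigenvalues have negative real parts, and none of the countably many rational functions vanishes identically.

(ii) Taking $u=Lx$, we see that $\nabla W^\top(A+BL)x=0$ on $\ker C$. The operator $W\mapsto\nabla W^\top(A+BL)x$ acts on forms of degree $j$ on $\ker C$, and its eigenvalues are the sums of $j$ eigenvalues of $A+BL$ on $\ker C$. Hence, it is injective.
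\end{proof}

\begin{lemm}\label{lem:reduce}
Let $C$ be $2$-nonresonant for $F$, and suppose that $S(\delta F,C^\top C)+S(F,\delta P)=0$. Then, there are a symmetric $G$ and a skew-symmetric $\Omega$ such that
\[
\delta P=-C^\top GC,\qquad C\,\delta F=GCF+\Omega CE .
\]
\end{lemm}
\begin{proof}
For $x\in\ker C$ and all $u$, we have $x^\top\delta P(Ax+Bu)=0$. So $x^\top\delta PB=0$, and by Lemma~\ref{lem:zero}(ii), the quadratic form of $\delta P$ vanishes on $\ker C$. Since $\ker C$ and the range of $B$ span $\R^p$, the matrix $\delta P$ annihilates $\ker C$. Thus $\delta P=-C^\top GC$ with $G$ symmetric.

The hypothesis becomes $(CEy)^\top(C\,\delta F-GCF)y=0$ for all $y$. As $CE$ is onto, polarization shows that $C\,\delta F-GCF$ vanishes on $\ker CE$. So, it equals $\Omega CE$, and $\Omega$ must be skew-symmetric.
\end{proof}

\begin{lemm}\label{lem:rigid}
If $q<p$ and $m=r+1$, there is a rigid pair $(F,\bP)$.
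\end{lemm}
\begin{proof}
For matrices $C_k$ with at most $q$ rows, consider the linear system
\begin{equation}\label{eq:reduced}
C_k\,\delta F=G_kC_kF+\Omega_kC_kE,\qquad k=1,\dots,m,
\end{equation}
whose unknowns are $\delta F$, symmetric $G_k$, and skew-symmetric $\Omega_k$. It always has the trivial solutions $\delta F=cF$, $G_k=cI$, $\Omega_k=0$. It suffices to find one choice of $F,C_1,\dots,C_m$ with no others. Indeed, the same then holds for almost every choice of the same sizes. By Lemma~\ref{lem:zero}(i), one such choice has all $C_k$ nonresonant, and Lemma~\ref{lem:reduce} shows that $(F,(C_k^\top C_k)_k)$ is rigid.

We construct the example by induction on $r$. We also maintain that $C_2$ has $q$ rows and that the matrices $C_k$, $k\ne2$, have no common nonzero null vector.

\emph{The case $r=2$.} Write $p=q+t$ with $1\le t\le q$, and $x=(w,z)\in\R^q\times\R^t$. Let $\Pi\in\R^{q\times t}$ have positive entries and rank $t$, and let $\Pi^+$ be a left inverse. Let $\Lambda$ be diagonal with distinct positive entries. Take
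\[
C_1=[I,0],\qquad C_2=\Lambda[I,\Pi],\qquad C_3=[0,I],\qquad Fy=(u,\ z+\epsilon\Pi^+w).
\]
The equations for $k=1,3$ determine $\delta F$ from the other unknowns. Insert them into the equation for $k=2$, and write $\Omega_1=\epsilon\widetilde\Omega_1$ and $\Omega_2=\epsilon\widetilde\Omega_2$. The coefficients of $u$, $w$, and $z$ give, respectively,
\begin{align*}
G_1&=\Lambda^{-1}G_2\Lambda,\\
\widetilde\Omega_1-\Lambda^{-1}\widetilde\Omega_2\Lambda&=(G_1\Pi-\Pi G_3)\Pi^+,\\
G_1\Pi-\Pi G_3&=\Pi\Omega_3-\epsilon\Lambda^{-1}\widetilde\Omega_2\Lambda\Pi .
\end{align*}
We show that this system has only the trivial solutions at $\epsilon=0$. The same is then true for small $\epsilon\ne0$.

By the first equation, $G_1$ commutes with $\Lambda^2$, so it is diagonal. By the other two, $\Pi\Omega_3\Pi^+$ has a zero diagonal and $\Pi^+G_1\Pi=G_3+\Omega_3$. Therefore
\[
0=\tr(G_1\Pi\Omega_3\Pi^+)=\tr\big((G_3+\Omega_3)\Omega_3\big)=-\|\Omega_3\|_F^2 .
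\]
Now $G_1\Pi\Pi^\top=\Pi G_3\Pi^\top$ is symmetric, and $\Pi\Pi^\top$ has no zero entry. So $G_1=cI$, and then $G_2=cI$ and $G_3=cI$. Finally, $\widetilde\Omega_1=\Lambda^{-1}\widetilde\Omega_2\Lambda$ is skew-symmetric and commutes with $\Lambda^2$, so it is zero, and so is $\widetilde\Omega_2$.

\emph{From $(p,m)$ to $(p+q,m+1)$.} Add a state $\zeta\in\R^q$, and let the new plant map $(x,\zeta,u)$ to $(Fy,\zeta)$. Replace $C_2$ with $[C_2,I]$, replace every other $C_k$ with $[C_k,0]$, and put $C_{m+1}=[0,I]$. The two side conditions are preserved.

Take a solution of the new system, and let $(\alpha,\beta)$ be the two blocks of the linear map $\delta F$. The last equation says that $\beta=(G_{m+1}+\Omega_{m+1})\zeta$. So, on $\zeta=0$, the first $m$ equations are the old system. After subtracting a trivial solution, we have $G_k=\Omega_k=0$ for $k\le m$. The equations with $k\le m$, $k\ne2$, then give $\alpha=0$, and the one with $k=2$ gives $\beta=0$. Hence $G_{m+1}+\Omega_{m+1}=0$, and both terms vanish.
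\end{proof}

\begin{lemm}\label{lem:span}
Let $F$ be stabilizable with $\operatorname{rank}B=q$. If $\cS_F\subseteq\cS_{F'}$, then $F'$ is a multiple of $F$.
\end{lemm}
\begin{proof}
Since $\dim\cS_F=p(p+1)/2\ge\dim\cS_{F'}$, the two spaces are equal. So, for each $h$, there is $\delta P$ with $S(F',hh^\top)+S(F,\delta P)=0$. By Lemmas~\ref{lem:zero}(i) and~\ref{lem:reduce}, $h^\top F'$ is a multiple of $h^\top F$ for almost every $h$. As $F$ has full row rank, this extends to all $h$ by continuity. Thus $F'=TF$, where every nonzero vector is a left eigenvector of $T$. So, $T$ is scalar.
\end{proof}

\begin{lemm}\label{lem:sym}
Let $\operatorname{rank}B=q\ge2$ and $m\ge1+2\lceil(p-1)/(q-1)\rceil$. For almost every $\bP$, the following holds for all $X\in\R^{p\times q}$. If all $B^\top P_kX$ are symmetric, then $X$ is a multiple of $B$. If all are skew-symmetric, then $X=0$.
\end{lemm}
\begin{proof}
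One example suffices. Choose coordinates with $B^\top=[I,0]$. Then $B^\top P_k=[\Sigma_k,U_k]$, where $\Sigma_k$ is any symmetric matrix and $U_k$ is arbitrary. For three tasks, let $U_k=0$, and let $\Sigma_k$ be the identity, a diagonal matrix with distinct entries, and the all-ones matrix. The top $q\times q$ block of $X$ is then symmetric (or skew-symmetric), and it commutes with the last two matrices. So, it is scalar (or zero).

Split the other $p-q$ rows of $X$ into groups of at most $q-1$ rows. For one group, call them $\xi_1,\dots,\xi_{q-1}$, padding with zeros if needed, and put $\xi_0=\xi_q=0$. Use two tasks with $\Sigma_k=0$, such that $B^\top P_kX$ has rows $\xi_0,\dots,\xi_{q-1}$ for the first and $\xi_1,\dots,\xi_q$ for the second. If $\xi_{i-1}=0$, then row $i$ of the first matrix vanishes, and so does its column $i$. Hence column $i$ of the second matrix vanishes, and so does its row $\xi_i$. By induction, the whole group is zero.

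This uses $3+2\lceil(p-q)/(q-1)\rceil=1+2\lceil(p-1)/(q-1)\rceil$ tasks.
\end{proof}

For a form $\phi(x)$, define $Y_\phi=\phi\,\dot x+\frac12(\cL\phi)\,x$. For every symmetric $P$, it satisfies
\begin{equation}\label{eq:Yphi}
2x^\top PY_\phi=\cL(\phi\,x^\top Px).
\end{equation}

\begin{lemm}\label{lem:forms}
Let $F$ be stabilizable with $\operatorname{rank}B=q$, and let $m\ge p+r+2$. For almost every choice of symmetric matrices $P_k$ and cubic forms $v_k(x)$, the following holds for all $n\ge2$. Let $Y(y)$ be an $\R^p$-valued form of degree $n$, and let $\psi(x)$ be a form of degree $n-2$, such that
\[
x^\top P_kY+v_k\cL\psi\in\operatorname{Im}\cL,\qquad k=1,\dots,m.
\]
Then $\cL\psi=0$, and $Y=Y_\phi$ for a form $\phi$ of degree $n-1$.
\end{lemm}
\begin{proof}
By \eqref{eq:Yphi}, the pairs in the conclusion always satisfy the hypothesis. So, for each of the countably many $n$, one example suffices.

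Split $\{2,\dots,p\}$ into at most $r$ groups $J$ of size at most $q$. By Lemma~\ref{lem:zero}(i) and Fubini's theorem, we can choose linear coordinates $x_1,\dots,x_p$ with two properties. First, each output $x_i$ is nonresonant. Second, for each group $J$ and almost every $\rho\in\R^J$, the output $(x_j-\rho_jx_1)_{j\in J}$ is nonresonant. We use three kinds of tasks.

\emph{One task for each coordinate.} Take $x^\top Px=x_i^2$ and $v=0$, so that $x_iY_i=\cL W_i$ for a form $W_i$. On the hyperplane $x_i=0$, we have $\cL W_i=0$ for all $u$. Thus $\nabla W_i^\top B=0$ there, and $W_i=0$ there by Lemma~\ref{lem:zero}(ii). Some column of $B$ is transversal to the hyperplane, so $W_i=\frac12\phi_ix_i^2$ for a form $\phi_i$. Therefore
\[
Y_i=\phi_i\dot x_i+\tfrac12x_i\cL\phi_i .
\]

\emph{One task for each group.} Take $x^\top Px=2x_1\sum_{j\in J}x_j$ and $v=0$. Substituting the above expressions,
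\[
2x^\top PY-\cL\Big(\sum_{j\in J}(\phi_1+\phi_j)x_1x_j\Big)=\sum_{j\in J}(\phi_j-\phi_1)(x_1\dot x_j-x_j\dot x_1).
\]
By hypothesis, this equals $\cL H$ for a form $H$ of degree $n+1$. It vanishes when $x_j=\rho_jx_1$ and $\dot x_j=\rho_j\dot x_1$ for all $j\in J$. By Lemma~\ref{lem:zero}(ii), $H$ vanishes on $\{x:x_j=\rho_jx_1,\ j\in J\}$ for almost every $\rho$, so $H=0$. At almost every $x$, the quantities $x_1\dot x_j-x_j\dot x_1$, $j\in J$, take arbitrary values as $u$ varies, by the rank condition in the definition of nonresonance. Hence $\phi_j=\phi_1$. This holds for all groups, so $Y=Y_{\phi_1}$.

\emph{Two more tasks.} Take $P=0$ and $v=x_1^3$. Since $x_1^3\cL\psi=\cL(x_1^3\psi)-3\psi x_1^2\dot x_1$, we get $\psi x_1^2\dot x_1=\cL H$ for a form $H$ of degree $n+1$. If $H\ne0$, write $H=x_1^jH_0$, with $H_0$ not divisible by $x_1$. The linear form $\dot x_1$ involves $u$, and it divides $\cL H=jx_1^{j-1}\dot x_1H_0+x_1^j\cL H_0$. So, it divides $\cL H_0$. If $H_0$ had positive degree, Lemma~\ref{lem:zero}(ii) would make it divisible by $x_1$. Thus $H$ is a multiple of $x_1^{n+1}$, and $\psi$ is a multiple of $x_1^{n-2}$. The task with $P=0$ and $v=x_2^3$ shows in the same way that $\psi$ is a multiple of $x_2^{n-2}$. So $\psi$ is constant, and $\cL\psi=0$.
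\end{proof}

\begin{thebibliography}{99}
\bibitem{kalman} R. E. Kalman, ``When is a linear control system optimal?'' \emph{Journal of Basic Engineering}, vol. 86, 1964.
\bibitem{cao} H. Cao, S. N. Cohen, and L. Szpruch, ``Identifiability in inverse reinforcement learning,'' in \emph{NeurIPS}, 2021.
\bibitem{jin} Z. Jin, J. Li, and D. Fridovich-Keil, ``Characterizing identifiability and generalization for inverse receding-horizon linear-quadratic regulator problems,'' arXiv:2609.14053, 2026.
\bibitem{herman} M. Herman, T. Gindele, J. Wagner, F. Schmitt, and W. Burgard, ``Inverse reinforcement learning with simultaneous estimation of rewards and dynamics,'' in \emph{AISTATS}, 2016.
\bibitem{yu} M. Yu and Y.-H. Ni, ``Structure and conditioning in finite-horizon continuous-time inverse linear quadratic regulation with unknown dynamics,'' arXiv:2608.11932, 2026.
\bibitem{adamczyk} J. Adamczyk, ``Inferring transition dynamics from value functions,'' arXiv preprint, 2025.
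\bibitem{golub} M. Golub, S. Chase, and B. Yu, ``Learning an internal dynamics model from control demonstration,'' in \emph{ICML}, 2013.
\bibitem{reddy} S. Reddy, A. D. Dragan, and S. Levine, ``Where do you think you're going? Inferring beliefs about dynamics from behavior,'' in \emph{NeurIPS}, 2018.
\bibitem{richens} J. Richens, D. Abel, A. Bellot, and T. Everitt, ``General agents need world models,'' arXiv:2506.01622, 2025.
\bibitem{sontag} E. D. Sontag, ``For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification,'' \emph{Journal of Nonlinear Science}, vol. 12, 2002.
\bibitem{polderman} J. W. Polderman, ``On the necessity of identifying the true parameter in adaptive LQ control,'' \emph{Systems \& Control Letters}, vol. 8, 1986.
\bibitem{ftm} M. K. S. Faradonbeh, A. Tewari, and G. Michailidis, ``On adaptive linear-quadratic regulators,'' \emph{Automatica}, vol. 117, 2020.
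\bibitem{source} M. K. S. Faradonbeh, ``Regret analysis of certainty equivalence policies in continuous-time linear-quadratic systems,'' arXiv:2206.04434, 2022.
\bibitem{asimow} L. Asimow and B. Roth, ``The rigidity of graphs,'' \emph{Transactions of the American Mathematical Society}, vol. 245, 1978.
\bibitem{lukes} D. L. Lukes, ``Optimal regulation of nonlinear dynamical systems,'' \emph{SIAM Journal on Control}, vol. 7, 1969.
\bibitem{brunovsky} P. Brunovsk\'y, ``A classification of linear controllable systems,'' \emph{Kybernetika}, vol. 6, 1970.
\bibitem{bcr} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.
\end{thebibliography}

\end{document}
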